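# Generalized Maximum Flows with Random Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain factor below one is often read as the probability that a unit of flow survives an arc. We ask how well the generalized maximum flow then predicts the expected number of indivisible packets that can be delivered, when packets are lost independently and the capacities must hold in every outcome. Suppose the network has $m$ arcs and integer capacities of at least $U$. Randomized rounding shows that the prediction is accurate once $U$ is of order $\log m$. We show that exponentially less is needed. For any fixed accuracy, capacities of order $\log\log m\,\log\log\log m$ suffice in every lossy network, and order $\log\log m$ is necessary in some. For every $U\ge 1$, the prediction is too large by a factor of at most $\mathcal O((\log m)^{1+1/U})$, and it can be too large by a factor of $\Omega((\log m)^{1/U})$.

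## 1 Introduction

In this paper we study the generalized maximum flow problem as a model of random loss. In a *lossy network*, each arc $a$ has a capacity $u(a)$ and a gain factor $\gamma(a)\le 1$, which is the fraction of the entering flow that reaches its head. Tardos and Wayne [19] build their gain-scaling algorithms on lossy networks, and they list failure probabilities among the things that gains can represent. We take this interpretation literally. Flow consists of indivisible packets, at most $u(a)$ packets may enter arc $a$, and each survives it independently with probability $\gamma(a)$. The generalized maximum flow is an upper bound on the expected number of packets delivered, but it enforces the capacities only on average. How far off can it be, and how large must the capacities be before it can be trusted?

The deterministic problem is well understood. Truemper [20] related it to minimum cost flows, and Goldberg, Plotkin and Tardos [11] solved it combinatorially in polynomial time. There are now strongly polynomial algorithms [16] and fast interior-point methods [9, 12]. Aneja and Nair [2, 3] optimized expected flow over path formulations with arc failures and probabilistic losses. Carey and Hendrickson [5] bounded the expected performance of networks in which whole arcs fail. Lun et al. [14] studied packet loss when intermediate nodes may create new coded packets. We know of no work on the worst-case gap between the lossy linear program and the packet process.

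The standard tool for such a question is the randomized rounding of Raghavan and Thompson [17]. Each packet follows an independent random path, and a union bound is taken over the $m$ arcs. If all capacities are at least $U$, this delivers a $(1-\xi)$ fraction of the optimum when $U$ is of order $\xi^{-2}\log(m/\xi)$. For smaller $U$ it loses a factor of order $m^{1/U}$. Contention resolution schemes for matroids [7] and their unions [1, 6] avoid the union bound, but they treat a single round of independent randomness. In our problem, routing and loss alternate for as many rounds as a path has arcs, and the routing decisions make the survivors dependent.

We prove three bounds. First, a binary tree has a gap of $\Omega((\log m)^{1/U})$. For fixed $\xi\le1/2$, it needs $U\ge(1-o(1))\xi^{-2}\ln\ln m$ to come within a $(1-\xi)$ factor. Second, the gap is $\mathcal O((\log m)^{1+1/U})$ in every lossy network. If all source-sink paths have the same gain and the capacities are polynomially bounded, it is $\mathcal O((\log m)^{1/U})$, which matches the tree. Our third and main result is that every lossy network comes within a $(1-\xi)$ factor once $U$ is of order $\xi^{-3}\ell\ln\ell$, where $\ell=\ln(\xi^{-1}\ln m)$. The main tool is a system of *taxed prices*, which keeps rounding errors from compounding along a path.

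Our bounds do not quite meet in general networks. A factor of $\log\log\log m$ remains in the capacity threshold, and for unit capacities the worst-case gap lies between $\log m$ and $\log^2 m$. The taxed prices come from a fixed point theorem, and we make no claims about running time.

## 2 Preliminaries

### 2.1 Lossy Networks

A *lossy network* $G=(V,E,s,t,u,\gamma)$ has a source $s$, a sink $t$, at most $m$ directed arcs, integer capacities $u(a)\ge U\ge1$, and gains $0<\gamma(a)\le1$. Parallel arcs are allowed. We assume that $U$ is an integer, $m\ge16$, no arc enters $s$ or leaves $t$, and $t$ is reachable from $s$. As in [19], $B\ge m$ denotes an upper bound on the capacities. We remove the dependence on $B$ in Section 7.

A *flow* is a function $0\le g\le u$ such that, at each node other than $s$, the *excess* $\sum_{a\text{ in}}\gamma(a)g(a)-\sum_{a\text{ out}}g(a)$ is nonnegative. Its value $|g|$ is the excess at $t$, and $\mathrm{OPT}=\mathrm{OPT}(G)$ is the largest value. The gain $\gamma(P)$ of a path is the product of the gains of its arcs. One unit can be sent into any $s$-$t$ path $P$, so
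$$\gamma(P)\le \mathrm{OPT}\le B^2. \tag{1}$$

An *ordinary flow* ignores the gains and carries supplies at the nodes to demands. Unless we say otherwise, the only demand is at $t$. It is *acyclic* if its support is.

### 2.2 Packets and Policies

The source holds an unlimited number of packets. A *policy* repeatedly chooses a packet and an arc $a$ out of the packet's node that has been entered fewer than $u(a)$ times. The packet reaches the head of $a$ with probability $\gamma(a)$, independently of the past, and otherwise disappears. The policy sees each outcome. It may randomize, and it may discard packets.

Let $\mathrm{PKT}(G)$ be the largest expected number of packets that a policy brings to $t$. The expected numbers of packets entering the arcs form a flow, so $\mathrm{PKT}(G)\le\mathrm{OPT}(G)$.

### 2.3 Poisson Variables

Suppose a Poisson number of objects choose types independently from a common distribution. Then the counts of the types are independent Poisson variables. Also, as seen from one object, the other objects are distributed like the whole population (the Mecke formula). If $X$ is Poisson with mean $\nu$, the Chernoff bounds give
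$$\Pr[X\ge k]\le (e\nu/k)^k,\qquad \Pr[X\ge\nu+z],\ \Pr[X\le\nu-z]\ \le\ e^{-z^2/(2(\nu+z))}. \tag{2}$$
They also hold for any variable whose moment generating function is at most that of $X$.

## 3 Taxed Prices

In this section we turn a lossy network into an ordinary flow problem. A *price* $y(v)$ is the inverse of a node label in the relabeling of Glover and Klingman [10]. The *rent* of an arc $a=(v,w)$ is
$$r(a)=u(a)\max\{0,\ \gamma(a)y(w)-y(v)\}.$$
When flow is measured at optimal prices, an optimal flow is an ordinary flow in which each saturated arc creates a new supply, equal to its rent, at its head. Rounding this flow changes the new supplies. They in turn feed later saturated arcs, so the errors compound. To prevent this, we look for prices at which only a $(1-\kappa)$ fraction of each rent is needed.

**Lemma 1.** *Let $0<\lambda<1$ and $0\le\kappa<1$. There are prices $y\colon V\to[\lambda,1]$, with $y(s)=\lambda$ and $y(t)=1$, and an acyclic ordinary flow $F$ such that:*

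*(i) each arc $a=(v,w)$ has $F(a)\le y(v)u(a)$, with equality if $r(a)>0$, and $F(a)=0$ if $\gamma(a)y(w)<y(v)$;*

*(ii) the supply at each node $v\ne s,t$ is $b(v)=(1-\kappa)\sum_{a\text{ into }v}r(a)$.*

*Proof.* Consider all pairs $(y,F)$ with $y$ as stated and $0\le F\le u$. Let $x(v)$ be $b(v)$ plus the flow into $v$ minus the flow out of $v$. For $v\neq s,t$, map $y(v)$ to the point of $[\lambda,1]$ nearest to $y(v)-x(v)$. Map $F(a)$ to $\{0\}$, $[0,y(v)u(a)]$ or $\{y(v)u(a)\}$, according as $\gamma(a)y(w)-y(v)$ is negative, zero or positive. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point (i) holds, $x(v)>0$ implies $y(v)=\lambda$, and $x(v)<0$ implies $y(v)=1$.

Prices do not decrease along arcs with flow, and they increase along arcs with rent. Hence we can cancel all cycles without violating (i). A node of price $\lambda$ has $b(v)=0$ and receives flow only on rent-free arcs from nodes of price $\lambda$. Reducing the flow on such arcs, in reverse topological order, removes every positive $x(v)$. A node of price $1$ sends flow only on rent-free arcs to nodes of price $1$. Reducing the flow on these, in topological order, removes every negative $x(v)$. ∎

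Define $b(t)$ by the formula in (ii), let $b(s)$ be the flow out of $s$, and let $W=\sum_v b(v)$. The next lemma shows that the tax is paid only once, however long the paths are.

**Lemma 2.** *(a) If $0<\xi<1$ and $\lambda=\xi\,\mathrm{OPT}/B^2$, then $(1-\kappa)(1-\xi)\,\mathrm{OPT}\le W\le \mathrm{OPT}$.*

*(b) If $\kappa=0$, then some $\lambda$ gives $b(s)=\Omega(\mathrm{OPT}/\log B)$.*

*Proof.* Let $g(a)=F(a)/y(v)$ for $a=(v,w)$. By (i), $y(w)\gamma(a)g(a)=F(a)+r(a)$. So $g$ is a flow with $|g|\ge W$, and it takes $b(s)/\lambda$ units from $s$. If a flow $g'$ takes $S$ units from $s$, then summing its excesses weighted by the prices gives
$$|g'|-\lambda S\ \le\ \sum_{a=(v,w)} g'(a)\big(\gamma(a)y(w)-y(v)\big)\ \le\ \sum_a r(a). \tag{3}$$
Part (a) follows, since $S\le B^2$ and $W\ge(1-\kappa)\sum_a r(a)$.

For (b), let $\Phi(\lambda)$ be the maximum of the left side of (3). When $\kappa=0$, the flow $g$ attains it, so $\Phi(2\lambda)\ge\Phi(\lambda)-b(s)$. At $\lambda=\mathrm{OPT}/(2B^2)$ we have $\Phi\ge \mathrm{OPT}/2$. By (1), $\Phi=0$ once $\lambda\ge\min\{1,\mathrm{OPT}\}$. This is reached after $\mathcal O(\log B)$ doublings, and one of them decreases $\Phi$ by $\Omega(\mathrm{OPT}/\log B)$. ∎

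Let $Y_i=2^i\lambda$. *Zone $i$* is the set $V_i$ of nodes with $Y_i\le y(v)<2Y_i$. An arc belongs to the zone of its tail. The flow $F$ never returns to an earlier zone.

## 4 Binary Trees

In this section we show that the gap grows with the size of the network. Take a complete binary tree of height $D$, with arcs of gain $1/2$ directed toward the root. Join $s$ to each leaf, and the root to $t$, by arcs of gain one. Give every arc capacity $U$. This network has $m=\Theta(2^D)$ arcs and $\mathrm{OPT}=U$. For $U=1$, the following theorem is the classical survival estimate for a critical branching process; see also Lyons [15].

**Theorem 1.** *In the tree network, $\rho=\mathrm{PKT}/\mathrm{OPT}$ satisfies $(\rho e^{1-\rho})^U=\mathcal O(U^2/\log m)$. In particular $\rho=\mathcal O((\log m)^{-1/U})$. For fixed $\xi\le1/2$, having $\rho\ge1-\xi$ requires $U\ge(1-o(1))\,\xi^{-2}\ln\ln m$.*

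*Proof.* If we fix in advance the fate of the $i$th packet to enter each arc, we see that it is optimal to forward as many packets as possible. Let $\rho_jU$ be the expected number then forwarded by a node of height $j$. We have $1=\rho_0\ge\rho_1\ge\dots\ge\rho_D=\rho$.

Let $M=2^k$ be the least power of two with $M\ge4U^2$, and let $x=\rho_jU$. Consider a node of height $j+k$ and the packets forwarded by its $M$ descendants of height $j$. Let $Z$ be the number of these that would reach it if the intervening capacities were ignored. The node forwards at most $\min\{Z,U\}$ packets, and $\mathbb E Z=x$. Hence $(\rho_j-\rho_{j+k})U\ge\Pr[Z>U]$.

The descendants contribute to $Z$ independently. By inclusion-exclusion, each contributes at least one packet with probability at least $p=(x/M)(1-U/M)$. Therefore
$$\Pr[Z>U]\ \ge\ \binom M{U+1}p^{U+1}(1-p)^M\ =\ \Omega\Big(\frac{e^{-x}x^{U+1}}{(U+1)!}\Big)\ =\ \Omega\big(U^{-1/2}\rho_j(\rho_je^{1-\rho_j})^U\big).$$
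Since $ze^{1-z}$ increases on $[0,1]$, we get
$$\frac1{\rho_{j+k}}-\frac1{\rho_j}\ \ge\ \frac{\rho_j-\rho_{j+k}}{\rho_j^2}\ =\ \Omega\big(U^{-3/2}(\rho e^{1-\rho})^{U-1}\big).$$
Summing over $\lfloor D/k\rfloor$ consecutive blocks and multiplying by $\rho$ proves the first claim, because $k=\mathcal O(\sqrt U)$. (The claim is trivial if $D<k$.) The other two follow from $\rho\le\rho e^{1-\rho}$ and $(1-\xi)e^{\xi}\ge e^{-\xi^2}$. ∎

## 5 Small Capacities

In this section we give a policy that works for every $U\ge1$. It crosses one zone at a time and resolves conflicts by augmenting paths. We first describe a subroutine that does this while keeping the output Poisson, so that it can be used again in the next zone.

### 5.1 Poisson Augmentations

Let $f\le1$ be an acyclic ordinary flow from supplies $b$ to demands $d$, of total supply $M$. Suppose the nodes hold independent Poisson numbers of *tokens*, with mean $\nu b(v)$ at $v$. The counting in the next proof follows the Poisson clock argument of Calinescu et al. [4], and one-sided bounds of this kind are known for matroid unions [1, 6]. Here we also prescribe the distribution of the endpoints.

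**Lemma 3.** *For each integer $k\ge1$, a randomized rule creates as many slots as there are tokens, and joins some tokens to distinct slots by paths, so that:*

*(i) the numbers of slots at the nodes are independent Poisson variables, with mean $\nu d(w)$ at $w$;*

*(ii) each arc lies on at most $k$ paths;*

*(iii) the expected number of unjoined slots is at most $\nu M\min\{(e\nu/k)^k,\ \nu M\}$.*

*Proof.* We process the tokens in random order. Given their number, their nodes are independent with distribution $b/M$. We maintain $0$-$1$ flows $I_1,\dots,I_k$ on the support of $f$, initially zero, where $I_j$ carries $n_j$ tokens to $n_j$ slots.

Before each token, we build a weighted list of paths. The signed flow $f-I_1$ has as its supplies $b$ and the slots of $I_1$, and as its demands $d$ and the tokens of $I_1$. Decompose it into cycles and (possibly trivial) paths that agree with its sign on every arc. List the paths that lead from $b$ to $d$. Each is an augmenting path for $I_1$. The other paths from $b$ end at tokens, so they have total weight at most $n_1$.

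Subtracting the listed paths from $f$ leaves a flow $f'$ that lies between $f$ and $I_1$ on every arc. Thus $0\le f'\le1$, and $f'$ carries the rest of $b$, at most $n_1$ in total, to the rest of $d$. Repeat with $f'$ and $I_2$, and so on through $I_k$. Decompose the last remainder into paths, and list these as *failures*. The listed paths starting at $v$ now have total weight $b(v)$, and those ending at $w$ have total weight $d(w)$.

The token chooses a listed path from its node, with probability proportional to weight, and we create a slot at its end. Unless the path is a failure, we augment the corresponding $I_j$ by one unit. Whatever the past, the new slot has distribution $d/M$. This proves (i). Decomposing the final flows into paths gives (ii).

Let $n_{k+1}$ count the failures. A token increases $n_{j+1}$ with probability at most $n_j/M$. By induction, $\mathbb E\,n_j\le\binom nj/M^{j-1}$ after $n$ tokens. As $n$ is Poisson with mean $\nu M$, we get $\mathbb E\,n_{k+1}\le M\nu^{k+1}/(k+1)!\le\nu M(e\nu/k)^k$. The first token never fails, so also $\mathbb E\,n_{k+1}\le\mathbb E\binom n2\le(\nu M)^2$. ∎

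### 5.2 Zone Augmenting (ZA)

The input to Policy ZA consists of prices $y\colon V\to[\lambda,1]$, with $y(s)=\lambda$ and $y(t)=1$, and an acyclic ordinary $s$-$t$ flow $f$ of value $W_0$. Each arc $a=(v,w)$ of its support must satisfy $f(a)\le y(v)u(a)$ and $\gamma(a)\ge y(v)/y(w)$. By discarding arrivals at random, we may assume that $\gamma(a)=y(v)/y(w)$. Let $f_i(v)$ be the flow that enters $v$ from zones before $i$, with $f_0(s)=W_0$.

The *network of zone $i$* consists of the arcs of that zone. Each arc that leaves $V_i$ or enters $t$ ends at a private copy of its head, whose demand is the flow on that arc. We then replace each arc $a$ by $\lfloor u(a)/U\rfloor\ge u(a)/(2U)$ parallel copies that share its flow equally. The flow $f/(4UY_i)$ is at most one on every copy.

The policy also keeps *fake* packets. It treats them like real ones and simulates their losses. Policy ZA is described in Figure 1.

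> **Input:** prices $y$, ordinary flow $f$ of value $W_0$
> Set $N=\lceil\log_2 (8B^2)\rceil$ and $\rho=(4N)^{-1/U}/(4e)$
> Take a Poisson number of packets at $s$, with mean $\rho W_0/\lambda$
> **for** each zone $i=0,1,\dots$ **do**
> &emsp; Make each packet at $v\in V_i\setminus\{t\}$ a token, and add Poisson blank tokens to raise the mean to $\rho f_i(v)/Y_i$
> &emsp; Apply Lemma 3 to $f/(4UY_i)$ with $\nu=4\rho U$ and $k=U$, ignoring which tokens are blank
> &emsp; Send each joined packet along its path, and discard the unjoined ones
> &emsp; For each unjoined slot at a copy of $w$, create a fake packet at $w$ with probability $Y_i/y(w)$
> **end for**

Figure 1: $\mathrm{ZA}(y,f)$

**Theorem 2.** *Policy ZA delivers $\Omega(W_0/(\log B)^{1/U})$ packets in expectation. Consequently, every lossy network has $\mathrm{PKT}=\Omega(\mathrm{OPT}/(\log B)^{1+1/U})$. If all $s$-$t$ paths have the same gain, then $\mathrm{PKT}=\Omega(\mathrm{OPT}/(\log B)^{1/U})$.*

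*Proof.* The capacities hold by Lemma 3(ii). We claim that, before zone $i$ is processed, the numbers of packets (real or fake) at the nodes $v$ of zones $i,i+1,\dots$ are independent Poisson variables with means $\rho f_i(v)/y(v)$. This holds for $i=0$. Assume it for $i$, and condition on the token counts, the slots, the paths, and the packet counts at the other nodes. A token at $v$ is a packet with probability $Y_i/y(v)$, and it survives a path to $w$ with probability $y(v)/y(w)$. So every slot at $w$, joined or not, independently yields a packet with probability $Y_i/y(w)$. Lemma 3(i) now gives the claim for $i+1$. In the end, $\rho W_0$ packets reach $t$ in expectation.

A fake packet created at $w$ reaches $t$ with probability at most $y(w)$, however it is routed. So each unjoined slot of zone $i$ contributes at most $Y_i$ fake packets at $t$ in expectation. The expected number of tokens in zone $i$ is at most $\rho W_0/Y_i\le B^22^{-i}$. By Lemma 3(iii), the expected number of fake packets at $t$ is at most
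$$\rho W_0\Big(N(4e\rho)^U+\sum_{i\ge N}B^22^{-i}\Big)\ \le\ \rho W_0/2.$$
This proves the first statement.

For the second, take the prices of Lemma 2(b), and let $f$ be the part of $F$ that starts at $s$. For the third, the case of gain one follows from the integrality of ordinary maximum flows. Otherwise, take an optimal flow $g$ that minimizes $\sum_a g(a)$. It is acyclic and has no excess at intermediate nodes. On its support, let $y(v)$ be the common gain of the paths from $v$ to $t$, and let $f(a)=y(v)g(a)$ for $a=(v,w)$. Then $W_0=\mathrm{OPT}$. ∎

## 6 Large Capacities

Policy ZA loses a logarithmic factor because it throws the rents away. In this section we collect all but the tax. We rearrange $F$ so that flow travels in bundles, each with capacity reserved for it. A packet then risks rejection only when it changes bundles, and this typically happens a polylogarithmic number of times.

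### 6.1 Bundling an Ordinary Flow

A *channel* is an in-tree with amounts of flow loaded at its nodes. It carries them to its root and unloads them there. Its *size* is the total amount loaded. A *path channel* is a path that is loaded only at its first node. When an ordinary flow is written as a sum of channels, a *transfer rule* says in what proportions the supply at a node, and the flow unloaded there from each channel, are loaded onto further channels.

We combine two known ideas. One is the random choice of outgoing arcs used for confluent flows by Chen, Rajaraman and Sundaram [8]. The other is the rounding by powers of two used for unsplittable flows by Kolliopoulos and Stein [13] and Skutella [18].

**Lemma 4.** *Let $f$ be an acyclic ordinary flow. Let $0<\eta\le1$, $0<\sigma\le\eta^2/(4\ln 4m)$ and $\beta=2^J\sigma$ for an integer $J\ge0$. There is an ordinary flow $h$, with the same supplies and within the same support, such that $|h-f|\le\eta(f+1)+\beta$ on every arc. It is a sum of*

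*(i) arc-disjoint tree channels of size less than $\sigma$;*

*(ii) for each $0\le j<J$, arc-disjoint path channels of size $2^j\sigma$;*

*(iii) path channels of size $\beta$.*

*There is a transfer rule under which flow leaving a path channel moves only to larger path channels, and at most half of the flow leaving a tree channel moves to a tree channel.*

*Proof.* We first form *parcels*. Visit the nodes $v\ne t$ in topological order. Let $x$ be the supply at $v$ plus the sizes of the *loose* parcels that have arrived. Regroup this amount into $\lfloor x/\sigma\rfloor$ *full* parcels of size $\sigma$ and one loose parcel holding the remainder. Each nonempty parcel at $v$, including each full parcel passing through, independently leaves on an arc chosen with probability proportional to $f$. Let $h_1$ be the resulting flow.

The arcs used by loose parcels form an in-forest. Cut it at $t$ and at every node with $x\ge\sigma$, so that each loose arc into such a node is the last arc of its own tree. These trees are the channels in (i). At a cut node other than $t$, the remainder is less than $x/2$, so proportional transfers have the required property.

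We show that $h_1$ can be taken close to $f$. Fix an arc $a$ and a real $\theta$. Let $q(v)$ be the probability that a random walk from $v$, with the same step rule, uses $a$. Put $\psi(v)=\sigma^{-1}\ln(1+(e^{\theta\sigma}-1)q(v))$. A step from $v$ along a random arc $a'=(v,w)$ satisfies
$$\mathbb E\,e^{\sigma(\theta[a'=a]+\psi(w))}=e^{\sigma\psi(v)}.$$
By Jensen's inequality, the same holds with "$\le$" when the factor $\sigma$ in both exponents is replaced by any parcel size. Let $Z$ be $\theta$ times the amount sent on $a$ so far, plus the sum over all parcels and unvisited supplies of their size times $\psi$ at their node. Regrouping does not change $Z$, so $e^Z$ is a supermartingale. With $b$ denoting the supplies,
$$\mathbb E\,e^{\theta h_1(a)}\ \le\ \exp\sum_v b(v)\psi(v)\ \le\ \exp\big((e^{\theta\sigma}-1)f(a)/\sigma\big).$$
Thus (2) applies to $h_1(a)/\sigma$. The probability that $|h_1(a)-f(a)|>\eta(f(a)+1)$ is at most $2e^{-\eta^2/(4\sigma)}\le1/(2m)$. Fix an outcome in which this happens on no arc.

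Now let $\varphi$ be the flow of the full parcels, with supplies where they were formed. We perform one round for each $z=\sigma,2\sigma,\dots,\beta/2$. At the start of the round, $\varphi$ and its supplies are multiples of $z$. Visit the nodes $v\neq t$ in topological order. If the current supply at $v$ is an odd multiple of $z$, move $z$ units of it along an outgoing arc with $\varphi\ge z$, and subtract $z$ from $\varphi$ on that arc. If some group of $z$ units arrived at $v$ in this round, let it be the one that moves on. The moves form arc-disjoint path channels of size $z$, and the flow they unload is loaded again only in later rounds.

All supplies outside $t$ are now multiples of $2z$. Hence the arcs on which $\varphi/z$ is odd have even degree at every node other than $t$, and therefore also at $t$. Partition them into undirected cycles and push $z$ units around each. This makes $\varphi$ a nonnegative multiple of $2z$ and changes each arc by at most $z$. After the last round, decompose $\varphi$ into paths of size $\beta$. The pushes have changed each arc by less than $\beta$ in total. ∎

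### 6.2 Reserved Channels (RC)

Let $0<\xi\le1/12$ and $\ell=\ln(\xi^{-1}\ln B)$. Let $c$ be a large constant, and assume $U\ge C\xi^{-3}\ell\ln\ell$ for a constant $C$ that is large in terms of $c$. We apply Lemma 1 with $\lambda=\xi\,\mathrm{OPT}/B^2$ and $\kappa=2\xi$, and set
$$N=\lceil\log_2(B^2/\xi)\rceil,\qquad \eta=\xi/(2N),\qquad \rho=1-6\xi,\qquad \delta=e^{-c\ell}.$$
Let $\sigma$ be the largest power of two allowed by Lemma 4. Let $\beta$ be the least power of two with $\beta\ge16c\ell/\xi^2$. Then $Y_N\ge\mathrm{OPT}$, $\log(1/\sigma)=\mathcal O(\ell)$, and $4\beta\le\xi U$.

*Channels.* We start with $H=F$ and process the zones $i=0,\dots,N-1$ in order. The *local supply* at $v\in V_i$ is $b(v)$ plus the flow of $H$ entering $v$ from earlier zones. Let $f$ be the part of a path decomposition of $H$ that carries these local supplies to $t$. It equals $H$ on the arcs of zone $i$. Apply Lemma 4 to $f/Y_i$, and replace $f$ by $Y_ih$ in $H$. We keep only the parts of the channels that lie in zone $i$, and we continue to measure their sizes in units of $Y_i$. The zones from $N$ on together count as one *final channel*.

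The final $H$ has the same supplies as $F$. An arc $a=(v,w)$ changes only for zones with $Y_i\le y(v)$, and then by at most $\eta H(a)+2\beta Y_i$. By induction $H(a)\le 2y(v)u(a)$ throughout, and
$$|H(a)-F(a)|\ \le\ 2N\eta\,y(v)u(a)+4\beta y(v)\ \le\ 2\xi\,y(v)u(a). \tag{4}$$

*Routes.* A packet follows the channels and transfer rules. On entering a new zone, it joins the local supply. In the final channel it chooses arcs in proportion to $H$. After crossing an arc $a=(v,w)$, it continues in this way with probability $p=y(v)/(\gamma(a)y(w))$. With probability $p'=p(1-\kappa)r(a)/H(a)$ it is instead *diverted*: it leaves its channel and joins the supply $b(w)$. Otherwise it is discarded.

The tax makes these probabilities legal. If $r(a)>0$, then (4) gives $H(a)\ge(1-\kappa)y(v)u(a)$, and so
$$p'\ \le\ 1-p\ \le\ \ln(y(w)/y(v)). \tag{5}$$
None of these choices depends on the losses, so each packet can draw its whole route before it starts.

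We launch a Poisson number of packets with mean $\rho b(s)/\lambda\le B^2$. The *free process* is the one in which capacities are ignored. In it, $x$ units of $H$ at node $v$ correspond to $\rho x/y(v)$ packets in expectation. This follows by induction in topological order. Indeed, $\gamma(a)p=y(v)/y(w)$, and the diversions on $a$ contribute exactly $\rho(1-\kappa)r(a)/y(w)$ packets. In particular, the free process delivers $\rho W$ packets in expectation.

*Quotas.* We cut each channel of size $\beta$ into at most $1+1/\xi$ shorter channels. Within each of these, the prices at the tails of the arcs vary by a factor of at most $1+\xi$.

**Lemma 5.** *Each channel can be given an integer quota $k$ so that, in the free process, $k$ or more packets board it with probability at most $\delta$. The quotas of the channels containing an arc $a$ sum to at most $u(a)$.*

*Proof.* The number of distinct packets that board a channel is Poisson, so we can use (2).

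For a channel of size $\beta$ that starts at $v\in V_i$, the mean is $\nu=\rho\beta Y_i/y(v)\ge\beta/4$. We take $k=\lceil(1+\xi)\nu\rceil\le(1+2\xi)\nu$. The probability is at most $e^{-\xi^2\nu/4}\le\delta$. An arc $a$ of zone $i$ lies in at most $H(a)/(\beta Y_i)$ such channels. By (4), their quotas sum to at most
$$\rho(1+\xi)(1+2\xi)^2u(a)\ \le\ e^{-\xi}u(a)\ \le\ (1-\xi/2)u(a).$$

For a smaller channel of size $z$, the mean is at most $z$. We count tree channels as having size $\sigma$. If $z\ge1/4$, the quota $\lceil8z+c\ell\rceil$ suffices. If $z=2^{-j}$ with $j\ge3$, then $ez\le e^{-j/3}$, and the quota $\lceil3c\ell/j\rceil$ suffices. An arc lies in at most one tree channel and one path channel of each size below $\beta$, and $j=\mathcal O(\ell)$. So these quotas sum to
$$\mathcal O(\beta+\ell\log\beta+\ell\log\ell)\ =\ \mathcal O(\xi^{-2}\ell\log\ell)\ \le\ \xi U/2.$$

The final channel has mean at most $W/Y_N\le1$ by Lemma 2(a), and it shares no arc with another channel. We give it quota $U$. ∎

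Policy RC is described in Figure 2.

> **Input:** lossy network $G$, error parameter $0<\xi\le1/12$
> Choose taxed prices, channels and quotas as above
> Take a Poisson number of packets at $s$, with mean $\rho b(s)/\lambda$
> Draw an independent route for each packet, and send it along its route
> Let each channel admit distinct packets up to its quota, and discard any others that try to board

Figure 2: $\mathrm{RC}(G,\xi)$

**Theorem 3.** *Let $0<\xi\le1/12$ and $\ell=\ln(\xi^{-1}\ln B)$. There is an absolute constant $C$ such that, if $U\ge C\xi^{-3}\ell\ln\ell$, then Policy RC delivers at least $(1-11\xi)\,\mathrm{OPT}$ packets in expectation.*

*Proof.* The capacities hold by Lemma 5. We first bound the number of channels on a route. Let $X$ be its number of diversions on arcs with both ends in a given zone. By (5), their conditional probabilities always sum to at most $\ln2$. Hence $\mathbb E\,2^X\le2$, and $\Pr[X\ge K]\le2^{1-K}$.

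Each time the route joins a local supply, it uses a run of tree channels, which is longer than $K$ with probability at most $2^{-K}$. It then uses at most $J+1+1/\xi$ path channels before it ends, is diverted, or leaves the zone. Call a route *long* if it has more than
$$R=NK(K+J+1+1/\xi)+1$$
channels. This has probability at most $N(K+2)2^{-K}$, which is at most $\xi/B^2$ for some $K=\mathcal O(\log(B/\xi))$. With this choice, $R\delta\le\xi$ if $c$ is large enough.

By (1), a packet on any given route reaches $t$ with probability at most $\mathrm{OPT}$. At most $B^2$ packets are launched in expectation. So long routes account for at most $\xi\,\mathrm{OPT}$ of the deliveries of the free process.

Run RC and the free process with the same routes and losses. A packet delivered by the free process is also delivered by RC, unless some channel on its route is boarded in the free process by a full quota of other packets. If the route is not long, this has probability at most $R\delta\le\xi$, by the Mecke formula and Lemma 5. So RC delivers at least $(1-\xi)(\rho W-\xi\,\mathrm{OPT})$ packets in expectation. By Lemma 2(a), this is at least $(1-11\xi)\,\mathrm{OPT}$. ∎

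## 7 Arbitrary Capacities

Theorems 2 and 3 depend on the largest capacity $B$. We now remove this dependence. The parts of the flow that carry very many packets hardly fluctuate, so they can be sent first.

**Lemma 6.** *Let $0<\xi\le1/4$. There is a number $Z\ge0$ and a lossy network $G'$, with at most $2m$ arcs and capacities between $U$ and $\mathcal O(m(U+m)/\xi^3)$, such that*
$$\mathrm{OPT}(G')+Z\ge(1-2\xi)\,\mathrm{OPT}(G)\quad\text{and}\quad \mathrm{PKT}(G)\ge(1-\xi)(\mathrm{PKT}(G')+Z).$$

*Proof.* A basic optimal solution of the path formulation uses at most $m$ paths. Let $Q=\lceil C'(U+m)/\xi^3\rceil$ for a large constant $C'$. The *heavy part* of a path is the prefix of arcs that it enters with more than $Q$ units. Let $Z$ be $(1-2\xi)$ times the value of the paths that are entirely heavy.

Give each arc $a$ the capacity $\max\{U,\lceil g'(a)\rceil\}$ in $G'$, where $g'(a)\le mQ$ is its flow outside the heavy parts. This is at most $u(a)$. Each nonempty heavy part that ends at a node $w\ne t$ delivers some amount $z\le Q$ there. For each of these, add an arc $(s,w)$ with capacity $\lceil(1-2\xi)Q\rceil$ and gain $z/Q$. The first inequality is immediate.

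For the second, send $\lfloor(1-\xi)x\rfloor$ packets along each heavy part that starts with $x$ units. Suppose the part ends at $w\neq t$ and enters its last arc with $x'$ units. We view this arc as two stages, with survival probabilities $Q/x'$ and $z/Q$. The policy can sample the stage at which each lost packet disappeared, so we may assume that it sees both stages.

For each heavy part, count the packets about to enter each arc, and those that pass the first stage. There are $\mathcal O(m^2)$ counts. Each is binomial, with mean within one of $(1-\xi)$ times an amount of flow that is at least $Q$. With probability at least $1-\xi$, every count lies between $1-2\xi$ and $1-\xi/2$ times its amount. If some count does not, the policy stops.

This event is independent of the second stages and of the losses on arcs into $t$. When it occurs, the entirely heavy paths deliver at least $Z$ packets in expectation. An arc used by a heavy part has at least $g'(a)+\xi Q/2$ capacity left, which exceeds its capacity in $G'$. The second stages provide enough independent trials to stand in for the new arcs. So we can go on to simulate any policy for $G'$. ∎

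**Theorem 4.** *Let $G$ be a lossy network with at most $m$ arcs and integer capacities of at least $U\ge1$. Then*
$$\mathrm{PKT}(G)=\Omega\big(\mathrm{OPT}(G)/(\log m)^{1+1/U}\big).$$
*Moreover, there is an absolute constant $C$ such that, for $0<\xi\le1/2$ and $\ell=\ln(\xi^{-1}\ln m)$,*
$$U\ge C\xi^{-3}\ell\ln\ell\quad\text{implies}\quad\mathrm{PKT}(G)\ge(1-\xi)\,\mathrm{OPT}(G).$$

*Proof.* Since $U$ is only a lower bound on the capacities, we may decrease it. For the first statement we may assume $U\le m$, as $(\log m)^{1/m}=\mathcal O(1)$. Apply Lemma 6 with error $1/4$, and then apply Theorem 2 to $G'$ with $B=m^{\mathcal O(1)}$.

For the second statement we may assume $U=\lceil C\xi^{-3}\ell\ln\ell\rceil$. Apply Lemma 6 and then Theorem 3, both with error $\xi/14$. Here $B=\mathcal O(C)\,(m/\xi)^{\mathcal O(1)}$, so the hypothesis of Theorem 3 holds when $C$ is large enough. ∎
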